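# On the pointwise risk of multidimensional term-by-term wavelet thresholding: a short proof

Claude

*Autonomous unpublished manuscript*

**Abstract:** We give a short proof of the theorem of Chesneau and Navarro (2017) on the pointwise mean squared error of a multidimensional thresholding wavelet estimator. Under their moment, deviation and calibration assumptions, with a misprint in the condition on the thresholding rule corrected, the risk at a point of smoothness $\alpha$ is $O((\lambda_n^2)^{2\alpha/(2\alpha+2\omega+d)})$. Here $\lambda_n2^{\omega j}$ is the order of the threshold at level $j$, $d$ is the dimension, and the function is represented at the point by its wavelet series. The proof consists of one inequality, valid at every resolution level of the estimator, and one choice of level. It also covers the endpoint $\alpha=0$, with a constant depending on the function, where the original argument breaks down.

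**AMS 2000 subject classifications:** 62G07, 62G20.

**Keywords and phrases:** Wavelet thresholding, Pointwise risk, Oracle inequality, Adaptive estimation.

## 1. Introduction

A thresholding wavelet estimator discards the empirical coefficients that cannot be told apart from noise. Since the work of Donoho and Johnstone (1994) and Donoho *et al.* (1996), such estimators have been a standard way of adapting to unknown smoothness.

Their local behavior has been studied model by model. For the risk at a point under Gaussian noise, see Cai and Brown (1998) and Cai (2003). For the uniform error, see Hong and Birget (2001) under bounded independent noise, and Lounici and Nickl (2011) in deconvolution. Chesneau and Navarro (2017, Theorem 3.1) obtained a pointwise result that specifies no model. It holds in any dimension, allows dependent data, and asks only for moment and deviation bounds on the individual coefficient estimators. Their proof, the only one we know in this generality, splits the risk into five sums and brings each of them to the target rate. The condition linking the threshold to the sample size is invoked for three of these sums.

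In this note we shorten the proof by postponing both the smoothness and the rate to the very end. We show directly that, at every level $J$ of the estimator, the error obeys the bias–variance bound of a linear estimator cut at $J$, with the threshold in the role of the noise level. This takes one application of the triangle inequality. Neither the coarse level nor the large deviations need a comparison with the rate, and the terms beyond $J$ form a single geometric series. The condition on the threshold is used once, to check that the best $J$ is available. The same inequality settles the case $\alpha=0$, which belongs to the original statement but makes the series $\sum_j2^{-j\alpha}$ in the original proof diverge.

The ingredients are classical, and the simplification lies in their arrangement. The inequality for the thresholding rule is due to Delyon and Juditsky (1996), and we combine it with the Cauchy–Schwarz inequality as Chesneau and Navarro do. Adding the root mean squared errors of the coefficients and cutting at a critical level is the method of Cai and Brown (1998) and Cai (2003). Hong and Birget (2001) make the same cut on an event where all the noise is small. Comparing an adaptive estimator with a whole family of linear ones is the viewpoint of Lepski *et al.* (1997) and Goldenshluger and Lepski (2008).

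Section 2 fixes the wavelet notation, and Section 3 states the theorem. Section 4 treats bounded functions. The proofs are gathered in Section 5.

## 2. Multidimensional wavelet bases

We work with the tensor-product Daubechies basis of $\mathbb L_2([0,1]^d)$, adapted to the boundary; see Daubechies (1992) and Cohen *et al.* (1993). At each level $j\ge\tau$, where $\tau\ge0$ is a fixed integer, the scaling functions are denoted by $\Phi_{j,\mathbf k}$ and the wavelets by $\Psi_{j,\mathbf k,u}$. The indices range over $\mathbf k\in\{0,\dots,2^j-1\}^d$ and $u\in\{1,\dots,2^d-1\}$.

These functions are $O(2^{jd/2})$, their supports have volume $O(2^{-jd})$, and at each level only a bounded number of them are nonzero at a given point. Hence there is a constant $K$ such that
$$
\sum_{\mathbf k}|\Phi_{j,\mathbf k}(\mathbf x)|+\sum_{\mathbf k,u}|\Psi_{j,\mathbf k,u}(\mathbf x)|\le K2^{jd/2},\qquad j\ge\tau,\quad \mathbf x\in[0,1]^d. \tag{2.1}
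$$

For $f\in\mathbb L_2([0,1]^d)$, put $c_{j,\mathbf k}=\int f\Phi_{j,\mathbf k}$ and $d_{j,\mathbf k,u}=\int f\Psi_{j,\mathbf k,u}$. The partial sum
$$
f_m=\sum_{\mathbf k}c_{j_*,\mathbf k}\Phi_{j_*,\mathbf k}+\sum_{j=j_*}^{m}\sum_{\mathbf k,u}d_{j,\mathbf k,u}\Psi_{j,\mathbf k,u}
$$
does not depend on the choice of $j_*\in\{\tau,\dots,m+1\}$. Fix $\mathbf x_0\in[0,1]^d$. As in Chesneau and Navarro (2017, equation (2.1)), the value of $f$ at this point is given by its wavelet series:
$$
f(\mathbf x_0)=\lim_{m\to\infty}f_m(\mathbf x_0). \tag{2.2}
$$

For $M>0$ and $\alpha\ge0$, the class $\Lambda_d^\alpha(\mathbf x_0,M)$ consists of the functions $f\in\mathbb L_2([0,1]^d)$ such that
$$
|d_{j,\mathbf k,u}|\le M2^{-j(\alpha+d/2)}\quad\text{whenever } j\ge\tau \text{ and }\Psi_{j,\mathbf k,u}(\mathbf x_0)\ne0 .
$$
We measure the size of level $j$ at $\mathbf x_0$ by
$$
s_j=\sum_{\mathbf k,u}|d_{j,\mathbf k,u}\Psi_{j,\mathbf k,u}(\mathbf x_0)|.
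$$
By (2.1), every $f\in\Lambda_d^\alpha(\mathbf x_0,M)$ satisfies
$$
s_j\le KM2^{-\alpha j},\qquad j\ge\tau. \tag{2.3}
$$

## 3. Main theorem

Let $\hat c_{j_0,\mathbf k}$ and $\hat d_{j,\mathbf k,u}$ be estimators of the coefficients of $f$, built from $n$ observations of an arbitrary model. Given $\kappa>0$, $\omega\ge0$ and $\lambda_n>0$, set
$$
\hat f=\sum_{\mathbf k}\hat c_{j_0,\mathbf k}\Phi_{j_0,\mathbf k}+\sum_{j=j_0}^{j_1}\sum_{\mathbf k,u}\mathcal T(\hat d_{j,\mathbf k,u},\kappa2^{\omega j}\lambda_n)\Psi_{j,\mathbf k,u}. \tag{3.1}
$$
The rule $\mathcal T$ satisfies, for some constant $C$, all $v,\theta\in\mathbb R$ and all $t>0$,
$$
|\mathcal T(v,t)-\theta|\le C\left(\min(|\theta|,t)+|v-\theta|\mathbf 1_{\{|v-\theta|>t/2\}}\right). \tag{3.2}
$$
The integers $j_0\ge\tau$ and $j_1$ satisfy, for some constants $A\ge1$ and $\nu,\varrho\ge0$,
$$
2^{j_0(d+2\omega)}\le A(\ln n)^\nu,\qquad \frac1A\le\lambda_n^2(\ln n)^\varrho\,2^{j_1(d+2\omega)}\le1. \tag{3.3}
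$$
The levels of Chesneau and Navarro (2017) fulfill (3.3) with $A=\max(2,2^{\tau d})$.

**Theorem 3.1.** *Let $\hat f$ be given by (3.1)–(3.3). Assume that, for a constant $C$ independent of $n$ and of the indices,*

**(a)** *$E\big((\hat c_{j_0,\mathbf k}-c_{j_0,\mathbf k})^2\big)\le C2^{2\omega j_0}\lambda_n^2$ for all $\mathbf k$;*

**(b)** *for all $j\in\{j_0,\dots,j_1\}$, $\mathbf k$ and $u$,*
$$
E\big((\hat d_{j,\mathbf k,u}-d_{j,\mathbf k,u})^4\big)\,P\Big(|\hat d_{j,\mathbf k,u}-d_{j,\mathbf k,u}|\ge\frac\kappa2 2^{\omega j}\lambda_n\Big)\le C2^{4\omega j}\lambda_n^8;
$$

**(c)** *$(\ln n)^{\max(\nu,\varrho)}\lambda_n^{2(1-\varepsilon)}\to0$ for every $\varepsilon\in[0,1)$.*

*Let $f\in\Lambda_d^\alpha(\mathbf x_0,M)$, with $M>0$ and $\alpha\ge0$, satisfy (2.2). Then, for some constant $C'$ and all sufficiently large $n$,*
$$
E\big((\hat f(\mathbf x_0)-f(\mathbf x_0))^2\big)\le C'(\lambda_n^2)^{2\alpha/(2\alpha+2\omega+d)}.
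$$
*For $\alpha>0$, the constant $C'$ depends only on $\alpha$, $M$, the basis and the constants in the assumptions. For $\alpha=0$, it also depends on $\sup_m|f(\mathbf x_0)-f_m(\mathbf x_0)|$.*

The two remarks below concern the reading of the statement and are not used in its proof. Their examples use the Haar basis, with $d=1$, $\tau=\omega=\nu=\varrho=0$, $\lambda_n=\sqrt{\ln n/n}$, $\mathbf x_0=0$ and $\psi_{j,0}(0)=2^{j/2}$.

**Remark 3.1** (On the rule $\mathcal T$). Inequality (3.2) is the one that Chesneau and Navarro apply in their proof. It holds for the hard, soft and non-negative garrote rules; see Delyon and Juditsky (1996, Lemma 1). In the version hal-01188362v3 of their paper, the inequality is displayed with $|\mathcal T(v,t)-v|$ on the left and $\min(|v|,t)$ on the right. This must be a misprint, because it admits $\mathcal T(v,t)=v$, for which the theorem fails. Indeed, take $f=0$, $\hat c_{j_0,k}=0$ and $\hat d_{j,k}=\kappa\lambda_n/4$. Then (a)–(c) hold, but $\hat f(0)\ge\kappa\lambda_n2^{j_1/2}/4\ge\kappa/(4\sqrt A)$.

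**Remark 3.2** (On the case $\alpha=0$). For $\alpha>0$, the convergence of the series in (2.2) follows from (2.3). For $\alpha=0$ it does not, and some control of the partial sums is necessary. The function $f=\sum_{j\ge0}2^{-j/2}\psi_{j,0}$ belongs to $\Lambda_1^0(0,1)$ and has $f_m(0)=m+1$. Even when the coefficient estimators are exact, (5.2) below with $J=j_1$ gives $\hat f(0)=j_1+O(1)\to\infty$. The truncations of this $f$ satisfy (2.2), and they show that $C'$ cannot be uniform over the class when $\alpha=0$.

## 4. Application to bounded functions

Chesneau and Navarro (2017) apply their theorem to regression under $\alpha$-mixing dependence and to conditional density estimation. In both problems the functions to be estimated are assumed bounded. For such functions, the endpoint $\alpha=0$ holds uniformly and does not require (2.2).

**Proposition 4.1.** *Let $\hat f$ be given by (3.1)–(3.3), and assume (a)–(c). If $|f|\le B$ on $[0,1]^d$, then for all sufficiently large $n$,*
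$$
\sup_{\mathbf x_0\in[0,1]^d}E\big((\hat f(\mathbf x_0)-f(\mathbf x_0))^2\big)\le C'(1+B^2),
$$
*where $C'$ depends only on the basis and the constants in (3.1)–(3.3), (a) and (b).*

## 5. Proofs

We write $\lambda=\lambda_n$, $\gamma=\omega+d/2>0$ and $\|X\|=(E X^2)^{1/2}$. The letter $C$ stands for constants, not always the same, that are independent of $n$ and of all levels and indices. We take $n\ge3$, so that $\lambda2^{\gamma j_1}\le1$ by (3.3).

**Proof of Theorem 3.1.**

*Bound at an arbitrary level.* Consider one coefficient, and put $\xi=\hat d_{j,\mathbf k,u}-d_{j,\mathbf k,u}$ and $t=\kappa2^{\omega j}\lambda$. The Cauchy–Schwarz inequality and (b) give
$$
\|\xi\mathbf 1_{\{|\xi|>t/2\}}\|\le\big(E(\xi^4)P(|\xi|>t/2)\big)^{1/4}\le C2^{\omega j}\lambda^2.
$$
Hence, by (3.2),
$$
\|\mathcal T(\hat d_{j,\mathbf k,u},t)-d_{j,\mathbf k,u}\|\le C\left(\min(|d_{j,\mathbf k,u}|,2^{\omega j}\lambda)+2^{\omega j}\lambda^2\right). \tag{5.1}
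$$
Let $J$ be any integer with $j_0\le J\le j_1$. Apply the triangle inequality for $\|\cdot\|$ to the expansion of $\hat f(\mathbf x_0)-f_{j_1}(\mathbf x_0)$, using (a), (5.1) and (2.1). Bound the minimum in (5.1) by its second entry if $j\le J$, and by its first entry if $j>J$. This yields
$$
\begin{aligned}
\|\hat f(\mathbf x_0)-f_{j_1}(\mathbf x_0)\|
&\le C\Big(\lambda\sum_{j=j_0}^{J}2^{\gamma j}+\lambda^2\sum_{j=j_0}^{j_1}2^{\gamma j}+\sum_{j=J+1}^{j_1}s_j\Big)\\
&\le C\Big(\lambda2^{\gamma J}+\sum_{j=J+1}^{j_1}s_j\Big).
\end{aligned} \tag{5.2}
$$
In the first line, the scaling coefficients contribute at most $C\lambda2^{\gamma j_0}$, which is included in the first sum. The second line follows by summing the geometric series, since $\lambda^22^{\gamma j_1}\le\lambda\le\lambda2^{\gamma J}$.

*Choice of the level.* Put $L=\log_2(1/\lambda)$. Taking logarithms in (c) shows that $L\to\infty$ and $\max(\nu,\varrho)\ln\ln n=o(L)$. By (3.3), therefore, $j_0=o(L)$ and $j_1\sim L/\gamma$.

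If $\alpha>0$, the integer $J=\lfloor L/(\alpha+\gamma)\rfloor$ thus lies between $j_0$ and $j_1$ for large $n$. By (2.2), we have $|f(\mathbf x_0)-f_{j_1}(\mathbf x_0)|\le\sum_{j>j_1}s_j$. So (5.2) and (2.3) give
$$
\|\hat f(\mathbf x_0)-f(\mathbf x_0)\|\le C\Big(\lambda2^{\gamma J}+\sum_{j>J}s_j\Big)\le C\big(\lambda2^{\gamma J}+2^{-\alpha J}\big)\le C\lambda^{\alpha/(\alpha+\gamma)}.
$$
Squaring gives the stated rate, because $\alpha/(\alpha+\gamma)=2\alpha/(2\alpha+2\omega+d)$.

If $\alpha=0$, take $J=j_1$. The right-hand side of (5.2) is then $C\lambda2^{\gamma j_1}\le C$, and $f(\mathbf x_0)-f_{j_1}(\mathbf x_0)$ is bounded by (2.2). The risk is therefore bounded, as claimed. $\square$

**Proof of Proposition 4.1.** As above, $j_0\le j_1$ for large $n$. Inequality (5.2) uses neither smoothness nor (2.2), and with $J=j_1$ it gives $\|\hat f(\mathbf x_0)-f_{j_1}(\mathbf x_0)\|\le C$.

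The size and support of the scaling functions give $|c_{j,\mathbf k}|\le CB2^{-jd/2}$. Since $f_{j_1}=\sum_{\mathbf k}c_{j_1+1,\mathbf k}\Phi_{j_1+1,\mathbf k}$, it follows from (2.1) that $|f_{j_1}(\mathbf x_0)|\le CB$. Hence $\|\hat f(\mathbf x_0)-f(\mathbf x_0)\|\le C(1+B)$, uniformly in $\mathbf x_0$. $\square$
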